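# Inference on the transformed mean vector beyond local alternatives under the strongly spiked eigenvalue model

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the squared length $\Delta_*$ of the part of a high-dimensional mean vector that is orthogonal to the $k$ leading eigenvectors of the covariance matrix, where $k$ is fixed and known. Ishii, Yata and Aoshima (2019) obtained an asymptotically normal estimator of $\Delta_*$ when the mean is local to zero and the spiked eigenvalues are distinct and not too large. We give a new estimator and derive its limiting distribution for every mean vector. We need fourth-moment conditions and a spiked eigenvalue model, but the spikes may be tied or arbitrarily large. For independent sub-Gaussian scores they may also be much weaker than strong spikes. We find a necessary and sufficient condition for the standardized estimator to be asymptotically standard normal. For Gaussian data we show that its variance is optimal under that condition, and that its rate is optimal when the condition fails. The optimal variance exceeds the variance for known eigenvectors unless the standardized mean along the spikes tends to zero. Finally, we construct a confidence interval whose asymptotic coverage holds uniformly over all mean vectors.

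**Keywords** Asymptotic efficiency · Confidence interval · Data transformation · Large $p$ small $n$ · Power envelope · Spiked model

## 1 Introduction

Let $x_1,\dots,x_n$ be independent and identically distributed (i.i.d.) $p$-vectors with unknown mean $\mu$ and unknown covariance matrix $\Sigma=\sum_{r=1}^p\lambda_rh_rh_r^T$. Here $\lambda_1\ge\dots\ge\lambda_p\ge0$, the $h_r$ are orthonormal, and $p$ may be far larger than $n$. The sample mean and the unbiased sample covariance matrix are denoted by $\bar x$ and $S$. For a fixed integer $k\ge1$, put
$$A=I_p-\sum_{j=1}^kh_jh_j^T,\qquad \mu_*=A\mu,\qquad \Sigma_*=A\Sigma A,$$
$$\Delta=\|\mu\|^2,\qquad \Delta_*=\|\mu_*\|^2,\qquad \Psi=\operatorname{tr}(\Sigma_*^2)>0,\qquad q=\mu_*^T\Sigma_*\mu_* .$$
This paper concerns the estimation of $\Delta_*$ and, for a given $\Delta_0\ge0$, the test of
$$H_0:\Delta_*\le\Delta_0\quad\text{vs.}\quad H_1:\Delta_*>\Delta_0. \tag{1}$$

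Bai and Saranadasa (1996) and Chen and Qin (2010) based mean tests on unbiased estimators of $\Delta$. Their normal approximation requires $\lambda_1^2/\operatorname{tr}(\Sigma^2)\to0$. In the strongly spiked eigenvalue (SSE) model of Aoshima and Yata (2018), this ratio stays away from zero. Those authors proposed working with the transformed data $Ax_l$. If $A$ were known, one could use
$$T_{DT}=\|A\bar x\|^2-\operatorname{tr}(AS)/n.$$
This statistic has mean $\Delta_*$ and variance $K_*=K_{1*}+K_{2*}$, where $K_{1*}=2\Psi/\{n(n-1)\}$ and $K_{2*}=4q/n$.

Ishii et al. (2019) constructed a feasible version $\hat T_{DT}$. Their Theorem 1 gives $\hat T_{DT}-T_{DT}=o_P(\max\{K_{1*}^{1/2},\Delta_*\})$. It assumes a moment condition, $k$ distinct strong spikes, and
$$\lambda_1^2=o(n\Psi), \tag{2}$$
$$\Delta=O(\Delta_*). \tag{3}$$
The same theorem gives $(\hat T_{DT}-\Delta_*)/K_{1*}^{1/2}\Rightarrow N(0,1)$, where $\Rightarrow$ is convergence in distribution, if in addition
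$$\Delta_*^2=O(K_{1*}). \tag{4}$$
Conditions (3) and (4) confine $\mu$ to a small neighbourhood of the origin. The theorem therefore does not supply an interval for $\Delta_*$ when the mean is clearly nonzero.

Related work on tests also concentrates on local shifts. Wang and Xu (2018) identified the role of $p/n^2$ when estimated eigenvectors are projected out. P. Wang (2026) attained the local power for known directions without an upper bound on the spikes, and allowed their number to grow. His results concern shifts orthogonal to the spiked directions and a bounded remaining spectrum. Thus (2) is already known to be dispensable in that setting. Wang, Huang and Feng (2026) treated time series, again with the mean orthogonal to the loading space.

Two other lines of work are relevant. Koltchinskii et al. (2020) estimated linear functionals of a simple eigenvector efficiently, for Gaussian data with $\operatorname{tr}(\Sigma)/\lambda_1=o(n)$. Bao et al. (2022) found combinations of normal and chi-squared limits for projections of sample eigenvectors when $p$ and $n$ are comparable.

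We obtain a limit theorem that needs none of (2), (3) and (4) and permits tied spikes. Define
$$\theta_j=\frac{h_j^T\mu}{\lambda_j^{1/2}},\qquad \kappa=\sum_{j=1}^k\theta_j^2,\qquad \sigma^2=\frac{2(1+\kappa)^2\Psi}{n^2}+\frac{4(1+\kappa)q}{n}. \tag{5}$$
Under the assumptions of Sect. 2.1, our estimator $\hat T$ satisfies $(\hat T-\Delta_*)/\sigma\Rightarrow N(0,1)$ if and only if $q=o\{n(1+\kappa)\lambda_k^2\}$. Outside this range the limit contains chi-squared terms, which we determine. For Gaussian data we prove that $\sigma^2$ is optimal inside the range, including its constant, and that the rate of $\hat T$ is optimal outside it.

**Remark 1** Suppose that $\lambda_j\asymp p^{\alpha_j}$ with $\alpha_j\ge1/2$ for $j\le k$, and that the other eigenvalues are of order one. The normal limit of Ishii et al. (2019) requires $\Delta=O(p^{1/2}/n)$ and $p^{2\alpha_1-1}=o(n)$. For $\alpha_1=1$ the latter means $p=o(n)$. Our normal limit holds whenever $\Delta_*=o(np)$, with no restriction on $\Delta-\Delta_*$, $\alpha_1$ or $p/n$.

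Section 2 introduces the estimator and states the limit theorems and lower bounds. Section 3 gives confidence sets. Appendix 1 treats variance estimation, and Appendix 2 contains the proofs. All results are asymptotic, and no numerical study is reported.

## 2 Inference on the transformed mean vector

### 2.1 Assumptions

Limits are taken as $m=\min\{p,n\}\to\infty$. Everything except $k$ may depend on $(p,n)$. We treat $k$ as known, since it is part of the definition of $\Delta_*$. Write
$$x_l=\mu+\sum_{r=1}^p\lambda_r^{1/2}z_{rl}h_r,\qquad f_l=(z_{1l},\dots,z_{kl})^T,$$
where the scores $z_{1l},\dots,z_{pl}$ are uncorrelated with mean zero and variance one. We use three conditions.

**(C-i)** The moments $E(z_{rl}^4)$ are uniformly bounded. For $r\notin\{s,t,u\}$, we have $E(z_{rl}^2z_{sl}^2)=1$ and $E(z_{rl}z_{sl}z_{tl})=E(z_{rl}z_{sl}z_{tl}z_{ul})=0$.

**(C-ii)** $\lambda_{k+1}^2/\Psi\to0$, and at least one of the following holds:

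- (a) $\liminf\lambda_k^2/\Psi>0$.
- (b) The scores are independent with uniformly bounded sub-Gaussian norms, and $\lambda_{k+1}+(\Psi/n)^{1/2}=o(\lambda_k)$.

**(C-iii)** The variables $\|f_l\|^4$ are uniformly integrable over $(p,n)$.

Condition (C-i) is (A-i) of Ishii et al. (2019). Condition (C-ii) with (a) is their SSE model (A-ii) without the distinctness of the spikes. Alternative (b) admits much weaker spikes. In both cases,
$$\lambda_{k+1}=o(\Psi^{1/2}),\qquad \lambda_{k+1}=o(\lambda_k),\qquad \Psi=o(n\lambda_k^2). \tag{6}$$
Condition (C-iii) involves only the first $k$ scores. It holds under (b), or if those scores have a bounded moment of some order above four. It is not needed to recover the conclusions of Ishii et al. (2019); see Corollary 1.

Besides (5), two quantities describe the effect of a large $\mu_*$:
$$B=\frac{q}{n\lambda_k},\qquad \rho=\frac{q}{n(1+\kappa)\lambda_k^2}. \tag{7}$$
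Appendix 2 shows that $B/\sigma\to0$ if and only if $\rho\to0$.

### 2.2 New estimator and its asymptotic properties

Let $\hat\lambda_1\ge\dots\ge\hat\lambda_{n-1}$ be the largest eigenvalues of $S$, padded with zeros if $p<n-1$. Let $\hat h_j$ be the corresponding unit eigenvectors. For $j\le k$, put
$$\bar\lambda=\frac{\sum_{i=k+1}^{n-1}\hat\lambda_i}{n-1-k},\qquad \tilde\lambda_j=\hat\lambda_j-\bar\lambda,\qquad \hat g_j=\hat\lambda_j\,\frac{\sum_{i=k+1}^{n-1}(\hat\lambda_j-\hat\lambda_i)^{-2}}{\sum_{i=k+1}^{n-1}(\hat\lambda_j-\hat\lambda_i)^{-1}}.$$
We estimate $\Delta_*$ by
$$\hat T=\|\bar x\|^2-\frac{n-1}{n}\bar\lambda-\sum_{j=1}^k\hat g_j(\hat h_j^T\bar x)^2. \tag{8}$$
Under (C-i) and (C-ii), $\hat\lambda_k>\hat\lambda_{k+1}$ with probability tending to one. Off that event, the statistics may be defined arbitrarily.

**Remark 2** The $\tilde\lambda_j$ are noise-reduction estimators in the manner of Yata and Aoshima (2012). Replacing each trailing $\hat\lambda_i$ by $\bar\lambda$ turns $\hat g_j$ into $\hat\lambda_j/\tilde\lambda_j$, and (8) then becomes the one-sample form of the statistic of P. Wang (2026). Corrections of eigenvector projections through a Stieltjes transform, as in $\hat g_j$, come from random matrix theory; see Mestre (2008), Benaych-Georges and Nadakuditi (2012) and Dey and Lee (2019). We use these weights because of the exact cancellation (20) below. It makes the error depend on the mean along the spikes only through the standardized coordinates $\theta_j$.

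**Theorem 1** *Assume (C-i) and (C-ii). For every sequence of mean vectors,*
$$\hat T-\Delta_*=O_P(\sigma+B).$$
*If (C-iii) also holds, there are random variables $(U,\xi_0,\dots,\xi_k)\Rightarrow N_{k+2}(0,I)$ such that*
$$\hat T-\Delta_*=\frac{(1+\kappa)(2\Psi)^{1/2}}{n}U+2\Big(\frac qn\Big)^{1/2}\Big(\xi_0-\sum_{j=1}^k\theta_j\xi_j\Big)-\frac qn\sum_{j=1}^k\frac{\xi_j^2}{\lambda_j}+o_P(\sigma+B). \tag{9}$$

Let $\hat\sigma$ be the estimator of $\sigma$ defined in Appendix 1.

**Theorem 2** *Assume (C-i) to (C-iii). Then $(\hat T-\Delta_*)/\sigma\Rightarrow N(0,1)$ if and only if $\rho\to0$. In that case $\hat\sigma/\sigma=1+o_P(1)$.*

The next result recovers the conclusions of Ishii et al. (2019) for $\hat T$, without (2) and without distinct spikes.

**Corollary 1** *Assume (C-i), (C-ii) and (3). Then $\hat T-T_{DT}=o_P(\max\{K_{1*}^{1/2},\Delta_*\})$. If (4) also holds, then $(\hat T-\Delta_*)/K_{1*}^{1/2}\Rightarrow N(0,1)$ and $\hat\sigma^2/K_{1*}=1+o_P(1)$. If instead $\Delta_*^2/K_{1*}\to\infty$, then $\hat T/\Delta_*=1+o_P(1)$ and $\hat\sigma=o_P(\Delta_*)$.*

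### 2.3 Test procedure for (1) and its optimality

Let $\Phi$ be the standard normal distribution function. For $\alpha\in(0,1/2)$, put $z_\alpha=\Phi^{-1}(1-\alpha)$. Our procedure is
$$\text{reject }H_0\iff \hat T>\Delta_0+z_\alpha\hat\sigma. \tag{10}$$

**Corollary 2** *Assume (C-i) to (C-iii) and $\rho\to0$. The rejection probability of (10) is*
$$\Phi\Big(\frac{\Delta_*-\Delta_0}{\sigma}-z_\alpha\Big)+o(1).$$

For $\Delta_0=0$, the null hypothesis says that $\mu$ lies in the span of $h_1,\dots,h_k$. Then $\rho=0$, so the size tends to $\alpha$ however large $\mu$ is.

We next show that this power cannot be improved. Primes denote quantities computed from a second parameter sequence $(\mu',\Sigma')$. When $\rho\to0$, we call $(\mu',\Sigma')$ a *neighbour* of $(\mu,\Sigma)$ if it satisfies (C-ii), $\rho'\to0$, and
$$\frac{\lambda_j'}{\lambda_j}\to1\ \ (j\le k),\qquad \frac{\Psi'}{\Psi}\to1,\qquad \frac{1+\kappa'}{1+\kappa}\to1,\qquad \frac{\sigma'}{\sigma}\to1.$$

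**Theorem 3** *Assume that the data are Gaussian and that $(\mu,\Sigma)$ satisfies (C-ii).*

*(i) Suppose that $\rho\to0$, and fix $t>0$. Consider any sequence of tests whose rejection probability at $(\mu,\Sigma)$ is at most $\alpha+o(1)$. There is a neighbour with $(\Delta_*'-\Delta_*)/\sigma\to t$ at which the rejection probability is at most $\Phi(t-z_\alpha)+o(1)$.*

*(ii) Suppose that $\liminf\rho>0$, so that $\sigma=O(B)$. There is a sequence $(\mu',\Sigma')$ satisfying (C-ii) and $\sigma'+B'=O(B)$ such that, for all large $m$, every estimator $T$ satisfies*
$$\max\big\{P(|T-\Delta_*|\ge B/3),\ P'(|T-\Delta_*'|\ge B/3)\big\}\ge1/4.$$

When $(\mu,\Sigma)$ is on the boundary of $H_0$, Corollary 2 shows that (10) attains the bound in (i) at every such neighbour. Part (ii) shows that the term $B$ in Theorem 1 cannot be avoided.

**Corollary 3** *In the setting of Theorem 3(i), suppose that $\liminf\kappa>0$. No statistic $T$ satisfies $(T-\Delta_*')/(K_*')^{1/2}\Rightarrow N(0,1)$ under every neighbour of $(\mu,\Sigma)$.*

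**Remark 3** Asymptotically, $\sigma^2$ equals $(1+\kappa)^2K_{1*}+(1+\kappa)K_{2*}$. Hence, for Gaussian data with $\rho\to0$, unknown eigenvectors cost nothing exactly when $\kappa\to0$. A factor of the form $1+\kappa$ is familiar from regressions on observed factors in asset pricing (Gibbons et al. 1989; Shanken 1992). There $\mu_*$ corresponds to a vector of pricing errors. See Giglio et al. (2021) for coordinatewise inference with latent factors.

## 3 Applications

### 3.1 Confidence interval for $\Delta_*$

By Theorem 2, $\hat T\pm z_{\alpha/2}\hat\sigma$ has asymptotic coverage $1-\alpha$ when $\rho\to0$. A small enlargement removes every condition on $\mu$. With $\hat B$ as in Appendix 1, let
$$I=\big[\hat T-z_{\alpha/2}\hat\sigma-\hat B\log n,\ \ \hat T+z_{\alpha/2}\hat\sigma+\hat B\log n\big].$$

**Theorem 4** *Assume (C-i) to (C-iii). Then*
$$\liminf_{m\to\infty}\ \inf_{\mu\in\mathbb R^p}P(\Delta_*\in I)\ge1-\alpha.$$
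*The length of $I$ is $O_P(\sigma+B\log n)$. It equals $2z_{\alpha/2}\sigma\{1+o_P(1)\}$ if $\rho(\log n)^2\to0$.*

### 3.2 Confidence region for $\mu$

Let $\hat T(\mu)$ be (8) with $\bar x$ replaced by $\bar x-\mu$, and let $\hat\Psi$ be as in Appendix 1. Since $S$ is invariant under translation, Corollary 1 applies to the vectors $x_l-\mu$. Together with Proposition 1, it shows that
$$\big\{\mu:|\hat T(\mu)|\le z_{\alpha/2}(2\hat\Psi)^{1/2}/n\big\}$$
has asymptotic coverage $1-\alpha$ under (C-i) and (C-ii). The corresponding region of Ishii et al. (2019) requires (2) and distinct spikes.

## Appendix 1

### Estimation of $\sigma$ and $B$

Put $V=q+(1+\kappa)\Psi/n$. Define
$$\hat\Psi=\sum_{i=k+1}^{n-1}(\hat\lambda_i-\bar\lambda)^2,\qquad \hat\kappa=\sum_{j=1}^k\frac{\hat\lambda_j(\hat h_j^T\bar x)^2}{\tilde\lambda_j^2},\qquad \hat V=\sum_{i>k:\,\hat\lambda_i>0}\hat\lambda_i(\hat h_i^T\bar x)^2 .$$
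With $\hat q=\max\{\hat V-(1+\hat\kappa)\hat\Psi/n,\,0\}$, set
$$\hat\sigma^2=\frac{2(1+\hat\kappa)^2\hat\Psi}{n^2}+\frac{4(1+\hat\kappa)\hat q}{n},\qquad \hat B=\frac{\hat V}{n\tilde\lambda_k}.$$

**Proposition 1** *Assume (C-i) and (C-ii). Then $\hat\Psi/\Psi$ and $\tilde\lambda_j/\lambda_j$ $(j\le k)$ tend to one in probability, and*
$$\frac{1+\hat\kappa}{1+\kappa}=1+o_P(1)+O_P(\rho^{1/2}+\rho),\qquad \hat V=O_P(V),\qquad \hat\sigma=O_P(\sigma+B).$$
*If (C-iii) holds or $\kappa\to0$, then $\hat V/V=1+o_P(1)$. If, in addition, $\rho\to0$, then $\hat\sigma/\sigma=1+o_P(1)$.*

## Appendix 2

Let $s=\Psi^{1/2}$, $c=\operatorname{tr}(\Sigma_*)$, $\chi=(1+\kappa)^{1/2}$ and $v=q+s^2/n$. Put $\theta=(\theta_1,\dots,\theta_k)^T$ and $\Lambda_1=\operatorname{diag}(\lambda_1,\dots,\lambda_k)$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. The letter $C$ denotes a generic constant.

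From the definitions and (6),
$$\frac{2\chi^2V}{n}\le\sigma^2\le\frac{4\chi^2V}{n},\qquad \frac{V}{n\lambda_k}=B+o\Big(\frac{\sigma}{\sqrt n}\Big),\qquad \frac{V}{n\lambda_k^2}=\chi^2\{\rho+o(1)\}. \tag{11}$$
Hence $\rho/[2\{\rho+o(1)\}^{1/2}]\le B/\sigma\le\rho^{1/2}/2$, so $B/\sigma\to0$ if and only if $\rho\to0$. Also, $\chi^2\rho s/n=o(B)$ and $\chi(\rho V/n)^{1/2}\le V/(n\lambda_k)$. Therefore
$$\chi^2(1+\rho)s/n+\chi\{(1+\rho)V/n\}^{1/2}=O(\sigma+B). \tag{12}$$

### Lemmas on the noise

Put $\varepsilon_l=A(x_l-\mu)$ and
$$a=(\mu_*^T\varepsilon_1,\dots,\mu_*^T\varepsilon_n)^T,\qquad W=(\varepsilon_i^T\varepsilon_j)_{i,j\le n}-cI_n .$$
Let $Z$ be the $n\times(k+1)$ matrix with rows $(1,f_l^T)$.

**Lemma 1** *Assume (C-i) and (C-ii).*

*(i) We have $\|W\|=o_P(n\min\{s,\lambda_k\})$, $\|W\|_F^2=n^2s^2\{1+o_P(1)\}$, $\operatorname{tr}W=O_P(\sqrt n\,s)$ and $\|a\|^2=nq\{1+o_P(1)\}$.*

*(ii) We have $Z^Ta=O_P(\sqrt{nq})$, $Z^TWZ=O_P(ns)$, $\|WZ\|=O_P(ns)$ and $Z^TWa=o_P(n^{3/2}s\sqrt q)$.*

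*(iii) Let $e=(e_0,e_1^T)^T$ be a nonrandom unit vector in $\mathbb R^{1+k}$, and put $\omega=Ze$. If (C-iii) holds or $e_1\to0$, then*
$$\|W\omega\|^2=n^2s^2\{1+o_P(1)\},\qquad U:=\frac{\omega^TW\omega}{\sqrt2\,ns}\Rightarrow N(0,1).$$
*Under (C-iii) and $q>0$, we have $(U,Z^Ta/\sqrt{nq})\Rightarrow N_{k+2}(0,I)$.*

*Proof.* By (C-i), $E(u^T\varepsilon_l)^4\le C(u^T\Sigma_*u)^2$ for all $u$. Minkowski's inequality then gives $E(\varepsilon_l^TM\varepsilon_l)^2\le C\{\operatorname{tr}(M\Sigma_*)\}^2$ for positive semidefinite $M$. The terms of $W_{ll}=\sum_{r>k}\lambda_r(z_{rl}^2-1)$ are uncorrelated. Thus
$$Ea_l^4\le Cq^2,\qquad EW_{ll}^2\le Cs^2,\qquad EW_{12}^4\le C\,E(\varepsilon_1^T\Sigma_*\varepsilon_1)^2\le Cs^4. \tag{13}$$
For every unit $e$, (C-i) also shows that $E\omega_l^4\le C$ and that $y_l=\omega_l\varepsilon_l$ has mean zero and covariance matrix $\Sigma_*$. Let $W_0$ be $W$ with its diagonal replaced by zeros.

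(i) The diagonal of $W$ has Frobenius norm $O_P(\sqrt n\,s)$. In $E\operatorname{tr}(W_0^4)$, each cycle with four distinct indices contributes $\operatorname{tr}(\Sigma_*^4)\le\lambda_{k+1}^2s^2$. Each of the other $O(n^3)$ cycles contributes at most $Cs^4$. Hence $\|W\|=o_P(ns)$, which proves the first claim under (a).

Under (b), for a unit vector $u\in\mathbb R^n$,
$$u^TWu=\sum_{r>k}\lambda_r\Big\{\Big(\sum_lu_lz_{rl}\Big)^2-1\Big\}$$
is a sum of independent centred sub-exponential variables. Bernstein's inequality (Vershynin 2018, Theorem 2.8.1) gives
$$P(|u^TWu|>x)\le2\exp\{-C^{-1}\min(x^2/s^2,\,x/\lambda_{k+1})\}.$$
A union bound over a $1/4$-net of at most $9^n$ points yields $\|W\|=O_P(\sqrt n\,s+n\lambda_{k+1})=o_P(n\lambda_k)$.

The other claims follow from (13) and Chebyshev's inequality. In particular, $\|W_0\|_F^2$ has mean $n(n-1)s^2$ and variance $O(n^3s^4)$.

(ii) By linearity and polarization, it suffices to replace $Z$ by $\omega$. We have
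$$E(\omega^Ta)^2=nq,\qquad E(\omega^TW_0\omega)^2=2n(n-1)s^2,\qquad E\|W_0\omega\|^2=n(n-1)s^2.$$
Since $\max_l\omega_l^2=O_P(\sqrt n)$, the diagonal terms satisfy
$$\sum_l\omega_l^2W_{ll}=O_P(ns),\qquad \sum_l\omega_l^2W_{ll}^2=O_P(n^{3/2}s^2),\qquad \sum_l\omega_lW_{ll}a_l=O_P(ns\sqrt q).$$
Finally,
$$\omega^TW_0a=(n-1)\sum_iy_i^T\Sigma_*\mu_*+\sum_{i\ne j}y_i^T(a_j\varepsilon_j-\Sigma_*\mu_*).$$
The two terms have second moments at most $n^3\lambda_{k+1}^2q$ and $Cn^2s^2q$. Both are $o(n^3s^2q)$.

(iii) Put $t=n^{1/10}$ and $\omega_l'=e_0+e_1^Tf_l\,1(\|f_l\|\le t)$. Then $|\omega_l'|\le2t$. Under either hypothesis, $\eta:=\{E(\omega_l-\omega_l')^4\}^{1/4}\to0$. By Hölder's inequality, for any random variable $X$,
$$E|(\omega_l^2-\omega_l'^2)X|\le C\eta\,(EX^2)^{1/2}. \tag{14}$$

Write
$$\|W_0\omega\|^2=\sum_{i\ne j}W_{ij}^2\omega_j^2+\sum_{i,j,l\ \text{distinct}}(\varepsilon_i^Ty_j)(\varepsilon_i^Ty_l).$$
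In the square of the last sum, a product has nonzero mean only if the two triples have the same set $\{j,l\}$ or the same set $\{i,j,l\}$. Its second moment is therefore at most $Cn^4\operatorname{tr}(\Sigma_*^4)+Cn^3s^4=o(n^4s^4)$.

The first sum has mean $n(n-1)s^2$. Replacing $\omega_j$ by $\omega_j'$ changes it by $o(n^2s^2)$ in $L^1$, by (14), and leaves a sum with variance $O(n^3t^4s^4)$. The diagonal is negligible by the proof of (ii). This proves the claim about $\|W\omega\|^2$.

Similarly, $E(\omega_l^2W_{ll})=0$, (14) and $\operatorname{Var}(\omega_l'^2W_{ll})\le Ct^4s^2$ give $\sum_l\omega_l^2W_{ll}=o_P(ns)$.

Let $y_l'$ be $\omega_l'\varepsilon_l$ minus its mean, and let $\Omega$ be its covariance matrix. In the positive semidefinite order, $\operatorname{Cov}(y_l-y_l')\preceq C\eta^2\Sigma_*$, and hence $(1-C\eta)\Sigma_*\preceq\Omega\preceq(1+C\eta)\Sigma_*$. It follows that $\operatorname{tr}(\Omega^2)/s^2\to1$, $\|\Omega\|=o(s)$ and
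$$U=\frac{\sqrt2}{ns}\sum_ly_l'^TS_{l-1}+o_P(1),\qquad S_l=\sum_{j\le l}y_j'.$$
Under (C-iii), the same truncation and centring apply to any fixed unit linear combination of $Z^Ta/\sqrt{nq}$. They express it as $n^{-1/2}\sum_l\ell_l+o_P(1)$, where $E\ell_l=0$, $E\ell_l^2\to1$ and $E\ell_l^4\le Ct^4$.

We now use the martingale argument of Hall (1984). For fixed $\alpha_1,\alpha_2$, put
$$D_l=\alpha_1\frac{\sqrt2\,y_l'^TS_{l-1}}{ns}+\alpha_2\frac{\ell_l}{\sqrt n},$$
with $\alpha_2=0$ when only $U$ is considered. With $u=E(\ell_ly_l')$, the sum of the conditional variances is
$$\frac{2\alpha_1^2}{n^2s^2}\sum_lS_{l-1}^T\Omega S_{l-1}+\frac{2\sqrt2\,\alpha_1\alpha_2}{n^{3/2}s}\sum_lu^TS_{l-1}+\alpha_2^2E\ell_1^2 .$$
The first sum equals $\sum_j(n-j)y_j'^T\Omega y_j'+2\sum_{i<j}(n-j)y_i'^T\Omega y_j'$. Its mean is $n(n-1)\operatorname{tr}(\Omega^2)/2$, and its variance is at most $Cn^3t^4s^4+Cn^4\operatorname{tr}(\Omega^4)=o(n^4s^4)$. Since $\|u\|^2\le C\|\Omega\|$, the second sum has second moment at most $Cn^3\|\Omega\|^2=o(n^3s^2)$. Thus the displayed expression tends in probability to $\alpha_1^2+\alpha_2^2$.

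Moreover, $E(y_l'^TS_{l-1})^4\le Ct^4E(S_{l-1}^T\Sigma_*S_{l-1})^2\le Ct^8n^2s^4$. Hence $\sum_lED_l^4=O(t^8/n)\to0$. Convergence of the conditional variances to a constant and this Lyapunov condition imply $\sum_lD_l\Rightarrow N(0,\alpha_1^2+\alpha_2^2)$ (Hall and Heyde 1980, Corollary 3.1). The Cramér–Wold device completes the proof. ∎

### A contour integral representation

Let $1_n$ be the vector of ones, $P_n=I_n-1_n1_n^T/n$, $F=P_n[f_1,\dots,f_n]^T$ and $\bar f=\sum_lf_l/n$. Then $F^TF=nI_k+O_P(\sqrt n)$. Put
$$O=F(F^TF)^{-1/2},\qquad L=(F^TF)^{1/2}\Lambda_1(F^TF)^{1/2},\qquad \gamma=(F^TF)^{-1/2}(\theta+\bar f).$$
The columns of $O$ are orthonormal, and $O=n^{-1/2}Z\{[0,I_k]^T+o_P(1)\}$. The eigenvalues of $L$ are $n\lambda_j\{1+o_P(1)\}$, and $\sqrt n\,\gamma=\theta+o_P(\chi)$. Consequently,
$$w:=1_n/n-O\gamma=n^{-1}Z\{\chi e+o_P(\chi)\},\qquad\text{where } e=(1,-\theta^T)^T/\chi. \tag{15}$$

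Let $Y=[x_1,\dots,x_n]P_n$, $N=P_nWP_n$ and $b_0=P_n(a+W1_n/n)$. Since $\mu_*$ and the $\varepsilon_l$ are orthogonal to $h_1,\dots,h_k$,
$$G:=Y^TY-cP_n=OLO^T+N,\qquad b:=Y^T\bar x=OL\gamma+b_0,$$
$$\|\bar x\|^2=\gamma^TL\gamma+\Delta_*+\frac{2\,1_n^Ta}{n}+\frac{1_n^TW1_n}{n^2}+\frac cn. \tag{16}$$
We regard $G$ and $N$ as operators on the orthogonal complement of $1_n$. The eigenvalues of $G$ are $d_j=(n-1)\hat\lambda_j-c$. The corresponding unit eigenvectors $u_j$ satisfy $(u_j^Tb)^2=(n-1)\hat\lambda_j(\hat h_j^T\bar x)^2$.

The matrix $W-N$ has rank at most two, and $\|N\|\le\|W\|$. Lemma 1 therefore gives
$$\begin{gathered}O^TNO=O_P(s),\quad \|NO\|=O_P(\sqrt n\,s),\quad O^Tb_0=O_P(\sqrt v),\quad \|b_0\|=O_P(\sqrt{nv}),\\ \operatorname{tr}N=O_P(\sqrt n\,s),\qquad \operatorname{tr}(N^2)=n^2s^2\{1+o_P(1)\}.\end{gathered} \tag{17}$$
Let $R=n\lambda_k/2$, so that $\|N\|=o_P(R)$. For complex $\zeta$ with $|\zeta|\ge R$, define
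$$\Gamma(\zeta)=(\zeta I-N)^{-1},\qquad \Theta=O^T\Gamma O,\qquad \beta=O^T\Gamma b_0,\qquad \psi(\zeta)=\frac1{n-1-k}\sum_{i>k}\frac1{\zeta-d_i}.$$

**Lemma 2** *Assume (C-i) and (C-ii).*

*(i) We have $|d_i|\le\|N\|$ for $i>k$, $(n-1)\bar\lambda-c=o_P(s)$ and $\hat\Psi/\Psi=1+o_P(1)$. For $j\le k$, both $d_j/n$ and $\tilde\lambda_j$ equal $\lambda_j\{1+o_P(1)\}$.*

*(ii) Uniformly on $|\zeta|=R$,*
$$\Theta-\psi I_k=\zeta^{-2}O^TNO+O_P(s/R^2),\qquad \beta=\zeta^{-1}O^Tb_0+O_P(\sqrt v/R).$$
*Under (C-iii), both $O_P$ terms are $o_P$ terms.*

*Proof.* (i) Let $\nu_1\ge\dots\ge\nu_{n-1}$ be the eigenvalues of $N$. Weyl's inequalities give $\nu_i\le d_i\le\nu_{i-k}$ for $i>k$. Hence $|d_i|\le\|N\|$ and $\sum_{i>k}(d_i-\nu_i)\le2k\|N\|$. If $h(0)=0$ and $|h'|\le c_h$ on $[-\|N\|,\|N\|]$, it follows that
$$\Big|\frac{\sum_{i>k}h(d_i)}{n-1-k}-\frac{\operatorname{tr}h(N)}{n-1}\Big|\le\frac{4kc_h\|N\|}{n-1-k}=c_h\,o_P(s). \tag{18}$$
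Taking $h(x)=x$ and $h(x)=x^2$ and using (17) proves the claims about $\bar\lambda$ and $\hat\Psi$. For $j\le k$, $d_j$ is within $\|N\|$ of the $j$th eigenvalue of $L$, and $(n-1)\tilde\lambda_j=d_j+o_P(s)$.

(ii) Apply (18) to $h(x)=(\zeta-x)^{-1}-\zeta^{-1}$. This gives $\psi=\operatorname{tr}\Gamma/(n-1)+o_P(s/R^2)$. Put $X_j=O^TN^jO-\{\operatorname{tr}(N^j)/(n-1)\}I_k$. We expand $\Gamma=\sum_{j\ge0}\zeta^{-j-1}N^j$ and note that $\operatorname{tr}N/(n-1)=o_P(s)$. It remains to bound
$$\mathcal S_1=\sum_{j\ge2}R^{-j-1}\|X_j\|\qquad\text{and}\qquad \mathcal S_2=\sum_{j\ge1}R^{-j-1}\|O^TN^jb_0\|.$$

Under (a), we have $ns=O(R)$. Moreover,
$$\|X_j\|\le\Big\{\|NO\|^2+\frac{\operatorname{tr}(N^2)}{n-1}\Big\}\|N\|^{j-2},\qquad \|O^TN^jb_0\|\le\|NO\|\,\|N\|^{j-1}\|b_0\|.$$
By (17), the first terms of $\mathcal S_1$ and $\mathcal S_2$ are $O_P(s/R^2)$ and $O_P(\sqrt v/R)$. The remaining terms sum to $o_P$ of these orders.

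If (C-iii) holds, Lemma 1(iii) and polarization give $Z^TW^2Z=n^2s^2\{I+o_P(1)\}$. Hence $O^TW^2O=ns^2\{I+o_P(1)\}$ and $O^TW^21_n=o_P(n^{3/2}s^2)$. Since $O^TW1_n=O_P(\sqrt n\,s)$, we obtain $X_2=o_P(ns^2)$ and
$$O^TNb_0=O^TWa+\frac{O^TW^21_n}{n}-\frac{O^TW1_n}{n}\Big(1_n^Ta+\frac{1_n^TW1_n}{n}\Big)=o_P(ns\sqrt v).$$
Thus the first terms are also of smaller order.

Under (b), the $f_l$ are independent of the $\varepsilon_l$. Conditionally on the latter,
$$E\|F^TN^jF-\operatorname{tr}(N^j)I_k\|_F^2\le C\|N^j\|_F^2,\qquad E\|F^TN^jb_0\|^2=k\|N^jb_0\|^2 .$$
Also, $|\operatorname{tr}(N^j)|\le\sqrt n\|N^j\|_F$ and $(F^TF)^{-1}-I_k/(n-1)=O_P(n^{-3/2})$. On the event $\|N\|\le R/2$, apply the conditional Markov inequality to the two series. This gives
$$\mathcal S_1=O_P\Big(\frac{\|N\|_F\|N\|}{nR^3}\Big)=o_P(s/R^2),\qquad \mathcal S_2=O_P\Big(\frac{\|b_0\|\,\|N\|}{\sqrt n\,R^2}\Big)=o_P(\sqrt v/R).\qquad∎$$

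Write $\oint$ for $(2\pi i)^{-1}$ times the counterclockwise integral over $|\zeta|=R$. Put
$$J=(L^{-1}-\Theta)^{-1},\qquad J_0=(L^{-1}-\psi I_k)^{-1},\qquad D=(I_k-\zeta L^{-1})^{-1}.$$
With probability tending to one, $D$ is analytic on $|\zeta|\le R$ and $\|D\|\le3$ there. It satisfies $D(0)=I_k$ and $D'(0)=L^{-1}$. On the circle, $\zeta\Theta=I_k+o_P(1)$ and $\zeta\psi=1+o_P(1)$. Hence, uniformly on the circle,
$$J=-\zeta D+o_P(R),\qquad J_0=-\zeta D+o_P(R).$$
None of these bounds involves $\lambda_1$ or the gaps among the spikes.

**Lemma 3** *Assume (C-i) and (C-ii). With probability tending to one, the following holds. If $\varphi$ is analytic on $|\zeta|\ge R$ and $\zeta\varphi(\zeta)$ has a finite limit $\varphi_\infty$ as $\zeta\to\infty$, then*
$$\sum_{j=1}^k\varphi(d_j)(u_j^Tb)^2=\varphi_\infty\,\gamma^TL\gamma-\oint\varphi\,(\gamma+\beta)^TJ(\gamma+\beta).$$

*Proof.* The Woodbury identity gives $(\zeta I-G)^{-1}=\Gamma+\Gamma OJO^T\Gamma$. Substituting $b=OL\gamma+b_0$ and $O^T\Gamma b=\gamma+\beta-J^{-1}L\gamma$ yields
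$$b^T(\zeta I-G)^{-1}b=b_0^T\Gamma b_0-\gamma^TL\gamma+(\gamma+\beta)^TJ(\gamma+\beta).$$
By Lemma 2(i), exactly $d_1,\dots,d_k$ lie outside the circle. The function $\varphi\,b^T(\zeta I-G)^{-1}b$ is $O(|\zeta|^{-2})$ at infinity. The residue theorem thus shows that the sum in the lemma equals $-\oint\varphi\,b^T(\zeta I-G)^{-1}b$. Enlarging the circle gives $\oint\varphi\,b_0^T\Gamma b_0=0$ and $\oint\varphi=\varphi_\infty$. ∎

### Proof of Theorem 1

Take $\varphi=-\psi'/\psi$. With probability tending to one, this function is analytic on $|\zeta|\ge R$. It satisfies $\zeta\varphi=1+o_P(1)$ uniformly there, and $\varphi_\infty=1$. Also, $\varphi(d_j)(u_j^Tb)^2=\hat g_j(\hat h_j^T\bar x)^2$. By (16) and Lemmas 2 and 3,
$$\hat T-\Delta_*=\frac{2\,1_n^Ta}{n}+\frac{1_n^TW1_n}{n^2}+\oint\varphi\,(\gamma+\beta)^TJ(\gamma+\beta)+o_P(s/n). \tag{19}$$

Let $\ell$ be an eigenvalue of $L$. With probability tending to one, $|\ell\psi|>1$ on the circle. Hence
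$$\frac{\varphi}{\ell^{-1}-\psi}=\ell\,\frac{d}{d\zeta}\log\Big(1-\frac1{\ell\psi}\Big)$$
has a single-valued primitive there. Diagonalizing $L$, we obtain the exact identity
$$\oint\varphi J_0=0. \tag{20}$$
Since $J-J_0=J(\Theta-\psi I_k)J_0$, it follows that
$$\oint\varphi\,\gamma^TJ\gamma=\oint\varphi\,\gamma^TJ(\Theta-\psi I_k)J_0\gamma.$$
By (17) and Lemma 2, the integral in (19) is therefore
$$O_P\big(s\|\gamma\|^2+\sqrt v\,\|\gamma\|+v/R\big). \tag{21}$$
Because $\|\gamma\|=O_P(\chi/\sqrt n)$, (11) shows that this is $O_P(\sigma+B)$. The other terms of (19) are $O_P(\sigma)$. This proves the first assertion.

Now assume (C-iii). Lemma 2(ii) shows that, up to $o_P(\sigma+B)$, the integral in (19) equals
$$\oint\Big\{\frac{\gamma^TD\,O^TNO\,D\gamma}{\zeta}-\frac{2\gamma^TDO^Tb_0}{\zeta}-\frac{b_0^TODO^Tb_0}{\zeta^2}\Big\}=\gamma^TO^TNO\gamma-2\gamma^TO^Tb_0-b_0^TOL^{-1}O^Tb_0 .$$
Collecting terms and using the definition of $w$ gives
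$$\hat T-\Delta_*=w^TWw+2w^Ta-\|\Lambda_1^{-1/2}(F^TF)^{-1}F^Tb_0\|^2+o_P(\sigma+B).$$

Define $U$ as in Lemma 1(iii), with $e$ from (15). Put $\xi=(\xi_0,\dots,\xi_k)^T=Z^Ta/\sqrt{nq}$. If $q=0$, let $\xi$ be an independent standard normal vector. By (15) and Lemma 1(ii),
$$w^TWw=\sqrt2\,\chi^2sU/n+o_P(\sigma),\qquad w^Ta=\chi\sqrt{q/n}\;e^T\xi+o_P(\sigma),$$
$$(F^TF)^{-1}F^Tb_0=\sqrt{q/n}\,\{(\xi_1,\dots,\xi_k)^T+o_P(1)\}+O_P(s/n).$$
Since $s^2/(n^2\lambda_k)=o(\sigma)$, we obtain (9). The joint limit is given by Lemma 1(iii). ∎

### Proof of Proposition 1

The claims about $\hat\Psi$ and $\tilde\lambda_j$ are in Lemma 2. That lemma also gives
$$\hat\kappa=\{1+o_P(1)\}\,n\sum_{j\le k}(u_j^Tb)^2/d_j^2.$$
Apply Lemma 3 with $\varphi=\zeta^{-2}$. Using $J=-\zeta D+o_P(R)$ and $\beta=O_P(\sqrt v/R)$, we find
$$\sum_{j\le k}\frac{(u_j^Tb)^2}{d_j^2}=\|\gamma\|^2\{1+o_P(1)\}+O_P\Big(\frac{\|\gamma\|\sqrt v}{R}+\frac v{R^2}\Big).$$
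Here $n\|\gamma\|^2=\kappa+o_P(\chi^2)$ and $nv/R^2=4\chi^2\rho+o(1)$. This proves the claim about $\hat\kappa$.

Let $Q$ be the projector onto the span of $u_{k+1},\dots,u_{n-1}$. Then $\hat V=\|Qb\|^2/(n-1)$ and $\|GQ\|\le\|N\|$. From $GO=OL+NO$ we get $QO=(GQO-QNO)L^{-1}$. Hence
$$\|QO\|=O_P(\|NO\|/R)=o_P(1).$$
The projectors $P_n-Q$ and $OO^T$ have the same rank, so their difference has norm $\|QO\|$.

Now write $b=GO\gamma+P_n(a+Ww)$. The first term satisfies
$$\|QGO\gamma\|\le\|N\|\,\|QO\|\,\|\gamma\|=o_P(\chi s).$$
By (15) and Lemma 1, $\|a+Ww\|^2=O_P(nV)$. The projection of $a+Ww$ onto the span of $1_n$ and the columns of $O$ has norm $O_P(\sqrt V)$, since that span is the column space of $Z$. Therefore
$$\|Qb\|^2=\|a+Ww\|^2+o_P(nV)=nq+\|Ww\|^2+o_P(nV).$$
If (C-iii) holds or $\kappa\to0$, Lemma 1(iii) gives $\|Ww\|^2=\chi^2s^2\{1+o_P(1)\}$. This proves both claims about $\hat V$.

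Finally, $\hat q\le\hat V$ and (12) give $\hat\sigma=O_P(\sigma+B)$. Under the last set of hypotheses, $\hat q=q+o_P(V)$, and (11) gives $\hat\sigma/\sigma=1+o_P(1)$. ∎

### Proofs of Theorem 2 and Corollary 2

If $\rho\to0$, then $B=o(\sigma)$, so the quadratic term in (9) is negligible. The squared coefficients of the linear terms sum to $\sigma^2$. This proves the normal limit. Proposition 1 gives the consistency of $\hat\sigma$, and Corollary 2 follows.

Suppose that $\rho\not\to0$. Choose a subsequence on which $B/(\sigma+B)$ has a positive limit and all coefficients in (9), divided by $\sigma+B$, converge. Then $(\hat T-\Delta_*)/(\sigma+B)$ converges in distribution to a variable with strictly negative mean. If $(\hat T-\Delta_*)/\sigma\Rightarrow N(0,1)$, that limit would be a centred, possibly degenerate, normal variable. This is a contradiction. ∎

### Proof of Corollary 1

By (3), $\kappa=O(\Delta_*/\lambda_k)$. Also, $q\le\lambda_{k+1}\Delta_*$. Passing to subsequences, it suffices to treat two cases.

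First suppose that $\Delta_*=O(s/n)$. Then $\kappa\to0$, $q=o(s^2/n)$, $\rho\to0$ and $\sigma^2/K_{1*}\to1$. Since $\|\gamma\|=o_P(n^{-1/2})$, the bound (21) is $o_P(s/n)$. Comparing (19) with
$$T_{DT}=\Delta_*+\frac{2\,1_n^Ta}{n}+\frac{1_n^TW1_n-\operatorname{tr}W}{n(n-1)}$$
gives $\hat T-T_{DT}=o_P(s/n)$. Since $1_n^Ta/n=o_P(s/n)$, the normal limit follows from Lemma 1(iii) with $e_1=0$. Proposition 1 gives the claim about $\hat\sigma$.

Next suppose that $n\Delta_*/s\to\infty$. The bounds on $\kappa$ and $q$, together with (6), give $\sigma+B=o(\Delta_*)$. The claims follow from Theorem 1, Proposition 1 and $T_{DT}-\Delta_*=O_P(\sigma)$. ∎

### Proof of Theorem 3

We work in the eigenbasis of $\Sigma$. We regard $\mu_*$, $\varepsilon_l$ and $\Sigma_*$ as $(p-k)$-dimensional, so that an observation has the two blocks $\Lambda_1^{1/2}(\theta+f_l)$ and $\mu_*+\varepsilon_l$.

For a unit vector $e=(e_0,e_1^T)^T$ and $\delta\in\mathbb R^{p-k}$, let $(\mu',\Sigma')$ be the parameters of the Gaussian vector
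$$\begin{pmatrix}\Lambda_1^{1/2}(\theta+f_l)\\ \mu_*+(e_0+e_1^Tf_l)\delta+\varepsilon_l\end{pmatrix}. \tag{22}$$
This perturbation moves the mean and the leading eigenspace together. Put $\iota=e_0-e_1^T\theta$, so that $|\iota|\le\chi$.

**Lemma 4** *Assume (6) and*
$$\|\delta\|^2=O(s/n),\qquad \sum_{j\ge0}(2\lambda_{k+1})^{-j}|\mu_*^T\Sigma_*^j\delta|=O(\sqrt{q/n}). \tag{23}$$
*Then $\lambda_j'/\lambda_j\to1$ for $j\le k$, $\lambda_{k+1}'\le\lambda_{k+1}$ and $\Psi'/\Psi\to1$. Moreover,*
$$q'=q+o(V),\qquad 1+\kappa'=\chi^2\{1+o(1)+O(\rho^{1/2}+\rho)\},$$
$$\Delta_*'-\Delta_*=2\iota\,\mu_*^T\delta+\iota^2\|\delta\|^2-(\mu_*^T\delta)^2e_1^T\Lambda_1^{-1}e_1+o(\sigma+B). \tag{24}$$

*Proof.* Put $\Xi_0=\delta e_1^T\Lambda_1^{-1/2}$, which tends to zero in norm. Then
$$\Sigma'=\begin{pmatrix}I\\ \Xi_0\end{pmatrix}\Lambda_1\begin{pmatrix}I\\ \Xi_0\end{pmatrix}^T+\begin{pmatrix}0&0\\0&\Sigma_*\end{pmatrix}.$$
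The first matrix has rank $k$, and its $j$th eigenvalue lies between $\lambda_j$ and $(1+\|\Xi_0\|^2)\lambda_j$. Weyl's inequalities give $\lambda_j'/\lambda_j\to1$ for $j\le k$. They also give $\lambda_{2k+j}\le\lambda'_{k+j}\le\lambda_{k+j}$ for $j\ge1$, where $\lambda_r=0$ for $r>p$. Thus $0\le\Psi-\Psi'\le k\lambda_{k+1}^2$.

By the $\sin\Theta$ theorem of Davis and Kahan (1970), the angle between the leading eigenspace of $\Sigma'$ and the range of the first matrix is $O(\lambda_{k+1}/\lambda_k)$. That eigenspace is therefore $\{(y,\Xi y):y\in\mathbb R^k\}$ for some $\Xi$ with $\|\Xi\|\to0$. Its invariance under $\Sigma'$ means that $\Sigma'$ acts on the coordinate $y$ as $M=\Lambda_1(I+\Xi_0^T\Xi)$, and that
$$\Xi=\Xi_0+\Sigma_*\Xi M^{-1}. \tag{25}$$
For large $m$, we have $\|M^{-1}\|\le2/\lambda_k$ and $\|M^{-1}\Lambda_1^{1/2}\|\le2/\lambda_k^{1/2}$.

Put $\Upsilon=(\Xi-\Xi_0)\Lambda_1^{1/2}$. Iterating (25) gives $\Xi=\sum_{j\ge0}\Sigma_*^j\Xi_0M^{-j}$. Hence, for every vector $x$,
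$$\|\Upsilon^Tx\|\le\sum_{j\ge1}(2/\lambda_k)^j|x^T\Sigma_*^j\delta|.$$
By (6) and (23), $\|\Upsilon\|=o(\|\delta\|)$ and $\|\Upsilon^T\mu_*\|=o(\sqrt{q/n})$.

Define
$$\nu=\mu_*+\iota\delta-\Upsilon\theta,\qquad u=(I+\Xi\Xi^T)^{-1}\nu,\qquad y=\Lambda_1^{1/2}\theta+\Xi^Tu.$$
Then $\mu'=(y,\Xi y)+(-\Xi^Tu,u)$ is the decomposition of $\mu'$ along the leading eigenspace and its orthogonal complement. Consequently,
$$\Delta_*'=\nu^T(I+\Xi\Xi^T)^{-1}\nu=\|\nu\|^2-\{1+o(1)\}\|\Xi^T\nu\|^2 .$$
The bounds on $\Upsilon$ give
$$\|\nu\|^2=\|\mu_*+\iota\delta\|^2+o(\sigma),\qquad \Lambda_1^{1/2}\Xi^T\nu=(\mu_*^T\delta)e_1+o(\sqrt{q/n})+O(\chi s/n).$$
This proves (24). It also shows that $\|\Xi^Tu\|^2\le\|\Xi^T\nu\|^2=O\{V/(n\lambda_k)\}$.

Next, $q'=u^T\Sigma_*u+\|\Upsilon^Tu\|^2$. By (25), the last term is $o(u^T\Sigma_*u)$. Since $u-\mu_*=\iota\delta-\Upsilon\theta-\Xi\Xi^Tu$,
$$\|\Sigma_*^{1/2}(u-\mu_*)\|^2\le\lambda_{k+1}\,O\{\chi^2s/n+V/(n\lambda_k)\}=o(V).$$
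Thus $q'=q+o(V)$.

Finally, (25) gives
$$\kappa'=y^T(I+\Xi^T\Xi)M^{-1}y=y^T\Lambda_1^{-1}y+\|\Sigma_*^{1/2}\Xi M^{-1}y\|^2=\{1+o(1)\}\|\Lambda_1^{-1/2}y\|^2 .$$
Here $\|\Lambda_1^{-1/2}y-\theta\|^2=O\{V/(n\lambda_k^2)\}$. The claim about $\kappa'$ follows from (11). ∎

*Proof of part (i).* We use a Gaussian mixture of alternatives, a standard device in minimax testing (Ingster and Suslina 2003). Take $e$ as in (15), so that $\iota=\chi$. Draw
$$\delta\sim N(\tau_1\Sigma_*\mu_*,\ \tau_2\Sigma_*^2),\qquad \tau_1=\frac{2t\chi}{n\sigma},\qquad \tau_2=\frac{2t\chi^2}{n^2\sigma}.$$
Then $\tau_1^2q\le t^2/n$, $\tau_2\le\sqrt2\,t/(ns)$, and
$$2\chi\tau_1q+\chi^2\tau_2s^2=t\sigma,\qquad n\tau_1^2q+n^2\tau_2^2s^2/2=t^2. \tag{26}$$

The mean of $\delta$ has squared norm at most $t^2\lambda_{k+1}/n=o(s/n)$. The squared norm of its centred part has mean $\tau_2s^2$ and variance $2\tau_2^2\operatorname{tr}(\Sigma_*^4)=o(s^2/n^2)$. Hence $\|\delta\|^2=\tau_2s^2+o_P(s/n)$.

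The variable $\lambda_{k+1}^{-j}\mu_*^T\Sigma_*^j\delta$ has mean in $[0,\tau_1q]$, equal to $\tau_1q$ for $j=0$. Its variance is at most $\tau_2\lambda_{k+1}q=o(q/n)$, uniformly in $j$. There are therefore sets $\mathcal D$, with prior probability tending to one, on which (23) holds uniformly and
$$\|\delta\|^2=\tau_2s^2+o(s/n),\qquad \mu_*^T\delta=\tau_1q+o(\sqrt{q/n}).$$
By Lemma 4, (11) and (26), every sequence $\delta\in\mathcal D$ yields a neighbour with $(\Delta_*'-\Delta_*)/\sigma\to t$.

The first block of (22) determines the $f_l$, and its law does not depend on $\delta$. We condition on it. Put $\omega_l=e_0+e_1^Tf_l$ and $n_\omega=\sum_l\omega_l^2=n\{1+o_P(1)\}$. For each $r>k$ with $\lambda_r>0$, let
$$X_r=(n_\omega\lambda_r)^{-1/2}\sum_l\omega_lh_r^T(x_l-\mu).$$
These variables are conditionally sufficient for $\delta$. Under $(\mu,\Sigma)$ they are independent $N(0,1)$. Under the mixture they are independent $N(m_r,1+v_r)$, where
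$$m_r=\tau_1(n_\omega\lambda_r)^{1/2}h_r^T\mu,\qquad v_r=n_\omega\tau_2\lambda_r.$$
The log likelihood ratio of the mixture is thus
$$\log\mathcal L=\sum_r\frac{2m_rX_r+v_r(X_r^2-1)}{2(1+v_r)}-\frac12\sum_r\Big\{\frac{m_r^2}{1+v_r}+\log(1+v_r)-\frac{v_r}{1+v_r}\Big\}.$$
We have $\max_rv_r=O_P(\lambda_{k+1}/s)=o_P(1)$. By (26), $\sum_r(m_r^2+v_r^2/2)\to t^2$ in probability. Hence the second term tends to $-t^2/2$. The first sum is conditionally centred, its variance tends to $t^2$, and each of its higher cumulants is $O_P(\max_rv_r)$. So $\log\mathcal L\Rightarrow N(-t^2/2,t^2)$ under $(\mu,\Sigma)$.

For a test $\phi$ and any $x>0$, with expectations under $(\mu,\Sigma)$,
$$E(\phi\mathcal L)\le xE\phi+1-E\min(\mathcal L,x).$$
Take $x=\exp(tz_\alpha-t^2/2)$. The limit superior of the right side is at most $\Phi(t-z_\alpha)$. The left side is the prior average of the power, and the prior probability of $\mathcal D$ tends to one. Hence some $\delta\in\mathcal D$ has power at most $\Phi(t-z_\alpha)+o(1)$.

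*Proof of part (ii).* Take $\delta=\Sigma_*\mu_*/\sqrt{nq}$ and $e=\pm(0,\dots,0,1)^T$, with the sign chosen so that $\iota\le0$. Then $\mu_*^T\delta=\sqrt{q/n}$ and $\|\delta\|^2\le\lambda_{k+1}/n$, and (23) holds. Since $\sigma=O(B)$, (24) gives
$$\Delta_*-\Delta_*'\ge B\{1+o(1)\}.$$
Lemma 4, (11) and (12) show that $(\mu',\Sigma')$ satisfies (C-ii) and $\sigma'+B'=O(B)$.

The Kullback–Leibler divergence between the laws of the two samples is $n\delta^T\Sigma_*^+\delta/2=1/2$, where $\Sigma_*^+$ is the Moore–Penrose inverse. By Pinsker's inequality, their total variation distance is at most $1/2$. For large $m$, the events $|T-\Delta_*|<B/3$ and $|T-\Delta_*'|<B/3$ are disjoint. The two error probabilities therefore sum to at least $1/2$. ∎

### Proof of Corollary 3

We have $K_*\le\{n/(n-1)\}\sigma^2/(1+\kappa)$. Hence there is a constant $\varsigma\in(0,1)$ such that every neighbour, including $(\mu,\Sigma)$ itself, eventually satisfies $K_*'\le\varsigma^2\sigma^2$.

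Suppose that $T$ has the stated property. Consider the test that rejects when $T>\Delta_*+\varsigma z_\alpha\sigma$. Its rejection probability at $(\mu,\Sigma)$ is at most $\alpha+o(1)$. At every neighbour with $(\Delta_*'-\Delta_*)/\sigma\to2\varsigma z_\alpha$, it is at least $1-\alpha+o(1)$. Theorem 3(i) then gives $\Phi(z_\alpha)\le\Phi\{(2\varsigma-1)z_\alpha\}$, which is false. ∎

### Proof of Theorem 4

Proposition 1 and (11) give $\hat B=\{1+o_P(1)\}\{B+o(\sigma/\sqrt n)\}$. The statements about the length follow from Proposition 1 and $B/\sigma\le\rho^{1/2}/2$.

Conditions (C-i) to (C-iii) do not involve $\mu$. For the coverage, it therefore suffices to consider an arbitrary sequence of mean vectors along which $\rho$ converges in $[0,\infty]$. If the limit is zero, $I$ contains $\hat T\pm z_{\alpha/2}\hat\sigma$, whose coverage tends to $1-\alpha$ by Theorem 2. Otherwise $\sigma=O(B)$. Then $\hat T-\Delta_*=O_P(B)=o_P(\hat B\log n)$, and the coverage tends to one. ∎
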